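# The Minimax Regret of Noisy Gaussian Process Bandit Optimization in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how many noisy samples are needed to maximize a function on $[0,1]^d$ whose norm in a reproducing kernel Hilbert space (RKHS) is at most $B$, when $d$ is large. We show that the answer is governed by a channel capacity: the largest entropy that the spectrum of a one-dimensional Gaussian kernel can have. For every scale mixture of Gaussian kernels, with arbitrary length-scales, the minimax regret per round is essentially $B$ times the square root of the probability that the total capacity exceeds $\log T$.

For the Matérn-$\nu$ kernel, this gives the minimax simple and cumulative regret up to a factor $1+o(1)$ as $d\to\infty$. At long horizons, the cumulative regret is $c_{\nu,l}BT^{\frac{\nu+d}{2\nu+d}}$ with an explicit constant $c_{\nu,l}$. For the squared exponential kernel, we find a sharp threshold, the regret profile across it, and the exact exponent beyond it. We also show that noise can increase the sample complexity by a factor exponential in $d$.

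## I. Introduction

Gaussian process bandit optimization is a standard approach to maximizing an expensive black-box function, and its main limitation is the dimension of the domain. The usual theoretical explanation is the work of Scarlett, Bogunovic and Cevher [1]. They showed that simple regret $\epsilon$ requires $\Omega(\epsilon^{-2-d/\nu})$ samples for the Matérn kernel, and $\Omega(\epsilon^{-2}(\log\frac1\epsilon)^{d/2})$ samples for the squared exponential (SE) kernel.

These bounds treat $d$ as a constant, and their implied constants depend on it. They therefore do not say how the cost of a given accuracy grows with $d$, or how this growth depends on the length-scale. Even dimension-free constants would not settle the matter. For the Matérn kernel, a factor of two in the regret corresponds to a factor of about $2^{d/\nu}$ in the number of samples.

In this paper, we resolve these questions for the model of [1]. We first express the minimax regret of a general kernel through a spectral quantity, with leading constant one. We then evaluate that quantity in high dimension.

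### A. Setup

The domain is $D=[0,1]^d$, and the unknown function lies in $\mathcal F_k(B)=\{f:\|f\|_k\le B\}$. In round $t$, the algorithm selects $x_t\in D$ and observes $y_t=f(x_t)+z_t$, where the $z_t\sim N(0,\sigma^2)$ are independent. After $T$ rounds it reports a point $x^{(T)}$. Algorithms may be randomized, and they know $k,B,\sigma$ and $T$. We consider two performance measures:

- **Simple regret:** $r_T^*=\inf_{\rm alg}\sup_{f\in\mathcal F_k(B)}\mathbb E[\max f-f(x^{(T)})]$.
- **Cumulative regret:** $R_T^*=\inf_{\rm alg}\sup_{f\in\mathcal F_k(B)}\mathbb E\sum_{t\le T}(\max f-f(x_t))$.

Reporting a uniformly random $x_t$ shows that $r_T^*\le R_T^*/T$. We consider kernels of the form
$$k(x,x')=\mathbb E\,g_S(x,x'),\qquad g_s(x,x')=\exp\Big(-\frac s2\sum_{i=1}^d\frac{(x_i-x_i')^2}{l_i^2}\Big),\tag{1}$$
where $S>0$ is a random variable and $l_1,\dots,l_d>0$ are length-scales. The SE kernel has $S=1$. The Matérn-$\nu$ kernel has $S=\nu/G$ with $G\sim{\rm Gamma}(\nu,1)$. By Schoenberg's theorem [2], (1) covers every normalized continuous radial kernel that is valid in all dimensions and vanishes at infinity.

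A *design* is a probability measure on the domain. All logarithms are natural.

### B. Related Work

Upper bounds in terms of the maximum information gain $\gamma_T$ began with [3], and were improved to order $\sqrt{T\gamma_T}$, up to logarithmic factors, in [4]–[6]. Iwazaki [7] strengthened the SE lower bound of [1] on the sphere. Janz, Akhavan and Tsybakov [8] obtained sharp rates for $\gamma_T$.

The closest work is that of Ma and Scarlett [9]. They prove an $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for general kernels, and match it up to constants for several of them. These results concern the order of growth in $T$. We know of no result that identifies the exponential order in $d$ for either kernel on the cube. Doing so raises two difficulties:

1. For the Matérn kernel, the lower and upper bounds on the regret must have the same leading constant.
2. The worst-case design on the cube must be controlled. Uniform designs do not suffice, since boundary effects change the exponent.

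We borrow several ideas. Our hard functions use the Kiefer–Wolfowitz optimality condition [10], and the change of measure follows [1]. Our algorithm combines maximum-variance sampling and elimination [5], [6] with a perceptron step. Eigenvalue tails are a known tool in uniform approximation [11].

The capacity below is that of a pure-state classical–quantum channel [12]; the same entropy was studied for kernels by Bach [13]. Its additivity proof follows Ogawa and Nagaoka [14], and the appendix adapts universal compression [15] and second-order coding arguments [16].

The noiseless problem in fixed dimension was treated by Bull [17]. Kunsch [18] showed that randomization can break the curse of dimensionality for uniform approximation from general linear measurements. Our noiseless result uses only function values.

## II. Main Results

For $s>0$ and a design $P$ on $[0,1]$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the kernel $e^{-s(y-y')^2/2}$ as an operator on $L^2(P)$. They sum to one. Define the *capacity* and its Rényi versions by
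$$C(s)=C_1(s)=\max_P\sum_j\lambda_j\log\frac1{\lambda_j},\qquad C_a(s)=\max_P\frac{\log\sum_j\lambda_j^a}{1-a}.$$
Lemma 2 shows that $C$ is continuous and strictly increasing, and that
$$C(s)\sim\frac s4\log\frac1s\quad(s\to0),\qquad C(s)=\frac12\log\frac{es}{2\pi}+o(1)\quad(s\to\infty).\tag{2}$$
The *total capacity* is $\mathcal C(s)=\sum_iC(s/l_i^2)$, and $\mathcal C_a(s)$ is defined likewise. In Theorems 1–3, the parameters $B,\sigma>0$ and the law of $S$ are fixed.

**Theorem 1** *(Regret and Capacity).* For every $\delta\in(0,1)$ there is a constant $K$ such that, for all $d\ge2$, all $T\ge1$ and all length-scales,
$$\sqrt{\mathbb P\big[\mathcal C(S)\ge(1+\delta)\log T+K\log d\big]}-\delta\ \le\ \frac{r_T^*}B\ \le\ \frac{R_T^*}{BT}\ \le\ \sqrt{\mathbb P\big[\mathcal C(S)\ge(1-\delta)\log T-K\log d\big]}+\delta .$$

The next two theorems also cover horizons at which the regret per round tends to zero. In both, $l_1=\dots=l_d=l$ is fixed and $d\to\infty$.

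**Theorem 2** *(Matérn Kernel).* Let $F(\beta)=\mathbb P[C(S/l^2)\ge\beta]$. For any horizons $T=T_d$ with $\log T\le e^{o(d)}$,
$$r_T^*\sim\frac{R_T^*}T\sim B\sqrt{F\Big(\frac{\log T}{d+2\nu}\Big)}.$$
If in addition $T^{1/d}\to\infty$, then
$$R_T^*\sim c_{\nu,l}\,B\,T^{\frac{\nu+d}{2\nu+d}},\qquad c_{\nu,l}=\frac1{\sqrt{\Gamma(\nu+1)}}\Big(\frac{e\nu}{2\pi l^2}\Big)^{\nu/2}.$$

For the SE kernel, let $V$ be the variance of $\log(1/\lambda_j)$ when $j$ is drawn with probability $\lambda_j$, under a design attaining $C(l^{-2})$. The appendix shows that $V$ is well defined and positive. Let $Q$ be the standard Gaussian upper tail.

**Theorem 3** *(Squared Exponential Kernel).*

1. If $\log T=dC(l^{-2})+u\sqrt{dV}+o(\sqrt d)$ with $u\in\mathbb R$, then $r_T^*$ and $R_T^*/T$ both converge to $B\sqrt{Q(u)}$.
2. If $\log T=\beta d+o(d)$ with $\beta>0$, then $r_T^*$ and $R_T^*/T$ both equal $e^{-dE(\beta)/2+o(d)}$, where
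$$E(\beta)=\sup_{0<a\le1}(1-a)\big(\beta-C_a(l^{-2})\big).$$

These results rest on a statement about general kernels. Define the *spectral tail*
$$\tau_k(n)=\sup_P\sum_{j>n}\lambda_j(P),$$
where $P$ ranges over designs on the domain and the $\lambda_j(P)$ are the eigenvalues of $k$ on $L^2(P)$. Let $\mathcal N(r)$ be the covering number of the domain at radius $r$ for the distance $\|k(x,\cdot)-k(x',\cdot)\|_k$.

**Theorem 4** *(General Kernels).* Let $k$ be a continuous kernel on a compact metric space, with $k(x,x)\le1$. Then $R_T^*\le BT$. Moreover, there is an absolute constant $c$ such that the following hold for all $\epsilon\in(0,B]$, $\delta\in(0,\frac12]$ and integers $n\ge1$.

1. If $\tau_k(n)\ge\epsilon^2/B^2$ and $n\ge\delta^{-2}(1+T\epsilon^2/\sigma^2)$, then $r_T^*\ge(1-2\delta)\epsilon$.
2. Let $L=\log(3T\mathcal N(\delta\epsilon/B))$. If $\tau_k(n)\le\epsilon^2/B^2$ and $T\ge c\,\delta^{-5}nL^2(\sigma^2+B^2)/\epsilon^2$, then $R_T^*\le(1+c\delta)\epsilon T$.

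The noise level does not appear in the limits in Theorems 2 and 3. Nevertheless, the presence of noise matters.

**Theorem 5** *(Noiseless Observations).* Let $\sigma=0$, fix $\epsilon,B>0$, and consider the SE kernel with a common length-scale $l=l_d\ge1$. A randomized algorithm attains average simple regret $\epsilon$ on $\mathcal F_k(B)$ with
$$\log T\le\frac d{4l^2}+O\Big(\frac{\sqrt d}l+\log d\Big).$$

**Comparisons to Existing Bounds:** Table I summarizes the results. There, $\epsilon\in(0,B)$ is fixed, and $s_\epsilon$ is defined by $\mathbb P[S\ge s_\epsilon]=\epsilon^2/B^2$.

| | Lower bound of [1] ($d$ fixed) | Minimax value ($d\to\infty$) |
|---|---|---|
| SE, time to simple regret $\epsilon$ | $\Omega(\epsilon^{-2}(\log\frac1\epsilon)^{d/2})$ | $\exp\big(dC(l^{-2})+\sqrt{dV}\,Q^{-1}(\epsilon^2/B^2)+o(\sqrt d)\big)$ |
| SE, cumulative regret | $\Omega(\sqrt{T(\log T)^{d/2}})$ | $Te^{-dE(\beta)/2+o(d)}$ at $T=e^{\beta d}$ |
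| Matérn, time to simple regret $\epsilon$ | $\Omega(\epsilon^{-2-d/\nu})$ | $\exp\big(dC(s_\epsilon/l^2)+o(d)\big)$ |
| Matérn, cumulative regret | $\Omega(T^{\frac{\nu+d}{2\nu+d}})$ | $(1+o(1))BT\sqrt{F(\frac{\log T}{d+2\nu})}$ |

*Table I. Regret bounds in fixed and in growing dimension.*

The two kernels behave quite differently. For the SE kernel, every fixed accuracy has the same exponent. For the Matérn kernel, each improvement in accuracy raises the exponent.

Theorem 1 also allows the length-scale to grow. For the SE kernel with $1\ll l\ll\sqrt d$, a fixed accuracy $\epsilon<B$ costs $\log T\sim\frac d{2l^2}\log l$. Polynomially many samples suffice if and only if $l=\Omega(\sqrt d)$, which is the scaling proposed by Hvarfner, Hellsten and Nardi [19].

Finally, consider the effect of noise for the SE kernel. The uniform design on $\{0,1\}$ gives $C(1)>0.495$. Thus, at $l=1$ and large $d$, any fixed noise level forces $T\ge e^{0.495d}$, whereas $e^{d/4+o(d)}$ exact samples suffice. At $l^2=d/\log d$, the noisy problem takes $d^{(1/4+o(1))\log d}$ samples, while the noiseless problem takes polynomially many.

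## III. Construction of an Ensemble of Functions

### A. Properties of the Spectral Tail

Let $\Phi(x)=k(x,\cdot)$ and $\Sigma_P=\int\Phi(x)\otimes\Phi(x)\,dP(x)$. The nonzero eigenvalues of $\Sigma_P$ are the $\lambda_j(P)$, and $P\mapsto\Sigma_P$ is continuous from the weak topology to the trace norm.

For a positive trace-class operator $A$, let $t_n(A)$ be the sum of all its eigenvalues except the $n$ largest. Ky Fan's principle states that
$$t_n(A)=\min\{\operatorname{tr}A(I-\Pi):\ 0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi\le n\},\tag{3}$$
and that a projection attains the minimum. Hence $t_n$ is monotone, concave, homogeneous and unitarily invariant. Projecting onto a sum of two subspaces gives
$$t_{n+n'}(A+A')\le t_n(A)+t_{n'}(A').\tag{4}$$
It also follows from (3) that, for every subspace $U$ of dimension at most $n$,
$$\tau_k(n)\le\max_x\operatorname{dist}(\Phi(x),U)^2.\tag{5}$$

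### B. Function Class

As in [1], we use functions with a single hidden peak. We obtain them from an optimal design, which avoids losing any constant in the height of the peak.

**Lemma 1.** Let $k$ be as in Theorem 4, and suppose that $\tau_k(n)\ge\epsilon^2/B^2$. There is a random $f\in\mathcal F_k(B)$ with $\max f=\max|f|=\epsilon$ almost surely, and $\mathbb Ef(x)^2\le\epsilon^2/n$ for every $x$.

*Proof.* Set $\lambda=\epsilon^2/(B^2n)$, and let $P$ maximize $\log\det(I+\Sigma_P/\lambda)$. A maximizer exists by compactness. Define
$$W=\lambda(\Sigma_P+\lambda I)^{-1},\qquad v=\operatorname{tr}\Sigma_PW=\lambda\operatorname{tr}(I-W).$$
Differentiating the objective toward a point mass gives
$$\langle\Phi(x),W\Phi(x)\rangle\le v\quad\text{for all }x.\tag{6}$$
The left side has $P$-average $v$, so equality holds $P$-almost everywhere.

We claim that $v\ge\lambda n=\epsilon^2/B^2$. Otherwise $\operatorname{tr}(I-W)<n$. Taking $\Pi=I-W$ in (3) and using (6) would then give $\tau_k(n)\le v<\epsilon^2/B^2$, a contradiction.

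Draw $Z\sim P$ and set $f=(\epsilon/v)W\Phi(Z)$. Since $W^2\preceq W$, we have $\|f\|_k^2\le\epsilon^2/v\le B^2$. By (6) and the Cauchy–Schwarz inequality, $|f|\le\epsilon=f(Z)$. Finally, $W\Sigma_PW=\lambda W(I-W)\preceq\lambda W$, so
$$\mathbb Ef(x)^2=\frac{\epsilon^2}{v^2}\langle\Phi(x),W\Sigma_PW\Phi(x)\rangle\le\frac{\epsilon^2\lambda}v\le\frac{\epsilon^2}n.\qquad\blacksquare$$

## IV. Bounding the Spectral Tail

We will use the following observation in dimensions one and $d$. Let $A_s$ be the operator with kernel $g_s$ on $L^2(P)$. For $s'>s$, the ratio $g_{s'}/g_s$ is the characteristic function of a Gaussian vector $\omega$. Hence
$$A_{s'}=\mathbb E[U_\omega A_sU_\omega^*],\tag{7}$$
where $U_\omega$ is multiplication by $e^{i\langle\omega,x\rangle}$. By concavity, $t_n(A_s)$ is nondecreasing in $s$.

### A. Properties of the Capacity

**Lemma 2.**

1. The maxima defining $C_a$ are attained, and $C$ is continuous and strictly increasing.
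2. The estimates (2) hold, and $C(s)\ge\frac12\log\frac s{2\pi}$ for all $s$.
3. As $a\to1$, we have $\sup_s|C_a(s)-C(s)|\to0$.
4. For every $\delta>0$ there are $\kappa\in(0,\frac14)$ and $K_0$ such that, for all $d\ge2$, $s>0$ and $a=1\pm\kappa/\log d$,
$$|C_a(s)-C(s)|\le\delta C(s)+K_0/d.$$

*Proof.* Write $H_a(P)$ for the entropy maximized in $C_a(s)$. It is nonincreasing in $a$. Shift the interval to $[-\frac12,\frac12]$, put $p=s/4$, and use the feature map
$$\phi(y)=e^{-sy^2/2}\big((\sqrt s\,y)^j/\sqrt{j!}\big)_{j\ge0}\in\ell^2 .$$
Its squared coordinates form a Poisson distribution with mean $sy^2\le p$. Projecting onto the first $j$ coordinates gives
$$\lambda_1\ge e^{-p},\qquad\lambda_{j+1}\le\mathbb P[{\rm Poisson}(p)\ge j]\le p^j/j!.\tag{8}$$

*Part 1.* Each eigenvalue is continuous in $(P,s)$. By (8), so is $H_a$. This proves attainment and continuity.

The uniform design on the two endpoints has eigenvalues $(1\pm e^{-s/2})/2$. Hence $C(s)>0$, and an optimal $P$ is not a point mass. For this $P$ and $s'>s$, we have $A_{s'}\ne A_s$, so the operators averaged in (7) are not almost surely equal. Strict concavity of the von Neumann entropy gives $C(s')>C(s)$.

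*Part 2.* As $s\to0$, the endpoint design gives $C(s)\ge(1-o(1))p\log(1/p)$, and (8) gives the matching upper bound.

For large $s$, let $\varphi_v$ be the $N(0,v)$ density. Its Rényi entropy is $\frac12\log(2\pi v)+h_a$, where $h_a=\frac{\log a}{2(a-1)}$ is positive and tends to $\frac12$ as $a\to1$.

Let $a>1$ and take $P$ uniform. Then $A_s$ is the compression to the unit interval of the Fourier multiplier $2\pi\varphi_s$. Its orthonormal eigenfunctions $e_j$ satisfy $\sum_j|\widehat e_j(\omega)|^2\le1$ by Bessel's inequality. Jensen's inequality gives
$$\sum_j\lambda_j^a\le\sum_j\int(2\pi\varphi_s)^a|\widehat e_j|^2\frac{d\omega}{2\pi}\le(2\pi)^{a-1}\int\varphi_s^a .$$
Thus
$$C_a(s)\ge\tfrac12\log\tfrac s{2\pi}+h_a\qquad(a>1).\tag{9}$$

For $a<1$ we use the Berezin–Lieb argument. The unit vectors $\psi_y(t)=(2s/\pi)^{1/4}e^{-s(t-y)^2}$ in $L^2(\mathbb R)$ are another feature map; let $\Sigma_P$ be formed from them. With $b=\sqrt s$, the unit vectors
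$$\chi_{r,\omega}(t)=(2b/\pi)^{1/4}e^{-b(t-r)^2+i\omega t}$$
resolve the identity with respect to $dr\,d\omega/2\pi$. A Gaussian integral gives
$$|\langle\chi_{r,\omega},\psi_y\rangle|^2=2\pi\,\varphi_v(r-y)\,\varphi_{s+b}(\omega),\qquad v=\tfrac1{4s}+\tfrac1{4b}.$$
Since $\langle\chi,\Sigma_P^a\chi\rangle\le\langle\chi,\Sigma_P\chi\rangle^a$ by Jensen's inequality,
$$\sum_j\lambda_j^a\le(2\pi)^{a-1}\int(P*\varphi_v)^a\int\varphi_{s+b}^a .$$
As $s\to\infty$, the first integral is at most $1+o(1)$, uniformly in $P$. Indeed, Hölder's inequality applies on the $v^{1/4}$-neighborhood of the interval, and the Gaussian tails outside it contribute $o(1)$. Thus
$$C_a(s)\le\tfrac12\log\tfrac s{2\pi}+h_a+o(1)\qquad(a<1).\tag{10}$$
Part 2 follows from (9), (10) and monotonicity in $a$.

*Part 3.* The function $a\mapsto\log\sum\lambda_j^a$ vanishes at $a=1$, where its derivative is $-H_1$. Its second derivative lies between $0$ and $\sum\lambda_j^a\log^2\lambda_j/\sum\lambda_j^a$. Taylor's theorem and (8) therefore give, for $|a-1|\le\frac12$ and $s\le\bar s$,
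$$|C_a(s)-C(s)|\le K(\bar s)\,|a-1|\,s^{\min(a,1)}\log^2(e+1/s).\tag{11}$$
This gives uniform convergence for bounded $s$. For large $s$, use (9) and (10) at two fixed orders close to one, and monotonicity in $a$.

*Part 4.* For $s\ge1$, use part 3 and $C(s)\ge C(1)$. For $d^{-2}\le s\le1$, the right side of (11) is $O(\kappa s\log(e+1/s))=O(\kappa C(s))$. In both cases it suffices to take $\kappa$ small. For $s<d^{-2}$, both capacities are at most $C_{1/2}(s)$, which is $O(\sqrt s)=O(1/d)$ by (8). $\blacksquare$

### B. Squared Exponential Kernel

Write $\tau_s$ for the spectral tail of $g_s$ on $D$.

**Lemma 3.** Let $\theta_a=\exp\big(-\frac{1-a}a(\log n-\mathcal C_a(s))\big)$. Then $\tau_s(n)\le\theta_a$ for $0<a<1$, and $\tau_s(n)\ge1-\theta_a$ for $a>1$.

*Proof.* Let $a>1$, and take the product of the optimal one-dimensional designs. Its eigenvalues satisfy $\sum\lambda_j^a=e^{(1-a)\mathcal C_a(s)}$. Hölder's inequality gives $\sum_{j\le n}\lambda_j\le\theta_a$.

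Now let $a<1$. By continuity, it suffices to consider a finitely supported design $P$. Its support lies in a finite product set $X_1\times\dots\times X_d$. The feature map is $\Phi(x)=\bigotimes_i\phi_i(x_i)$, and we restrict the $i$-th factor to the span of $\phi_i(X_i)$.

Choose a design on $X_i$ whose operator $\Sigma_i$ maximizes $\operatorname{tr}\Sigma_i^a$. This operator is invertible. Otherwise, mixing in the uniform design with a small weight $w$ would gain order $w^a$ and lose only $O(w)$. The first-order optimality condition is
$$\langle\phi_i(y),\Sigma_i^{a-1}\phi_i(y)\rangle\le\operatorname{tr}\Sigma_i^a\qquad(y\in X_i).$$
Multiplying over $i$ shows that $\Sigma=\bigotimes_i\Sigma_i$ satisfies $\operatorname{tr}\Sigma^{a-1}\Sigma_P\le\operatorname{tr}\Sigma^a$. Since $A\mapsto\operatorname{tr}A^a$ is concave,
$$Z:=\operatorname{tr}\Sigma_P^a\le\operatorname{tr}\Sigma^a+a\operatorname{tr}\Sigma^{a-1}(\Sigma_P-\Sigma)\le\operatorname{tr}\Sigma^a\le e^{(1-a)\mathcal C_a(s)}.$$
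Finally, $\lambda_{n+1}^a\le Z/n$, so $\sum_{j>n}\lambda_j\le\lambda_{n+1}^{1-a}Z\le\theta_a$. $\blacksquare$

### C. Matérn Kernel and Other Mixtures

**Lemma 4.** For the kernel (1) and every $s>0$,
$$\tau_k(n)\ge\mathbb P[S\ge s]\,\tau_s(n).\tag{12}$$
If $0<s_0<\dots<s_J$ and $s_j\le(1+1/d)s_{j-1}$ for all $j$, then for every integer $m\ge1$,
$$\tau_k(1+Jm)\le\min\Big\{\mathbb P[S\le s_0],\ s_0\sum_il_i^{-2}\Big\}+2\sum_{j=1}^J\mathbb P[s_{j-1}<S\le s_j]\,\tau_{s_j}(m)+\mathbb P[S>s_J].\tag{13}$$

*Proof.* Fix a design. Concavity and (7) give $t_n(\mathbb EA_S)\ge\mathbb E\,t_n(A_S)\ge\mathbb P[S\ge s]\,t_n(A_s)$. This proves (12).

For (13), split $\mathbb EA_S$ according to the interval containing $S$, and apply (4) with the following ranks.

- The part $S>s_J$ receives rank zero. Its trace is $\mathbb P[S>s_J]$.
- The part $s_{j-1}<S\le s_j$ receives rank $m$. For $s$ in this interval, comparing spectral densities gives $A_s\preceq(s_j/s)^{d/2}A_{s_j}\preceq2A_{s_j}$.
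- The part $S\le s_0$ receives rank one. Its trace is $\mathbb P[S\le s_0]$. Moreover, any two of its feature vectors are at squared distance at most $2(1-g_{s_0}(x,x'))\le s_0\sum_il_i^{-2}$, so (5) applies with $U$ the span of one of them. $\blacksquare$

## V. Bounding the Regret

### A. Proof of Theorem 4

**The bound $R_T^*\le BT$:** Let $P$ minimize the norm of $\bar\Phi=\int\Phi\,dP$. Optimality gives $\langle\Phi(x),\bar\Phi\rangle\ge\|\bar\Phi\|^2$, and hence $\|\Phi(x)-\bar\Phi\|\le1$ for all $x$. Sampling from $P$ therefore has average regret at most $B$ per round.

**The lower bound:** Draw $f$ as in Lemma 1. Let $\mathbb P_f$ and $\mathbb P_0$ be the laws of the interaction under $f$ and under the zero function. By the chain rule,
$$\mathbb E\,D(\mathbb P_0\|\mathbb P_f)=\frac1{2\sigma^2}\sum_t\mathbb E\,\mathbb E_0f(x_t)^2\le\frac{T\epsilon^2}{2n\sigma^2}\le\frac{\delta^2}2 .$$
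Pinsker's and Jensen's inequalities bound the average total variation distance by $\delta/2$. Since $|f|\le\epsilon$,
$$\mathbb E\,\mathbb E_ff(x^{(T)})\le\mathbb E\,\mathbb E_0f(x^{(T)})+\delta\epsilon\le\epsilon/\sqrt n+\delta\epsilon\le2\delta\epsilon.$$
As $\max f=\epsilon$, part 1 follows.

For part 2, rescale so that $B=1$. Restrict the domain to a minimal $\delta\epsilon$-net $X$, at a cost of $\delta\epsilon$ per round. Let $x^*$ maximize $f$ on $X$, and set $\eta=32(1+\sigma^2)L/\delta^2$.

**Estimation on a subset:** Given $X'\subseteq X$ and an accuracy $h\in[\epsilon,1]$, take $m=\lceil\eta nL/(\delta h^2)\rceil\le T$ samples as follows. Put
$$G_t=\eta I+\sum_{i\le t}\Phi(x_i)\otimes\Phi(x_i),\qquad v_t(x)=\eta\langle\Phi(x),G_t^{-1}\Phi(x)\rangle,$$
and let $x_t$ maximize $v_{t-1}$ on $X'$. If $\lambda_j$ are the eigenvalues of the resulting empirical design, then
$$\sum_{t\le m}\log\Big(1+\frac{v_{t-1}(x_t)}\eta\Big)=\sum_j\log\Big(1+\frac{m\lambda_j}\eta\Big)\le nL+\frac{m\tau_k(n)}\eta .$$
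We have $v_t/\eta\le\delta$, and $\log(1+w)\ge w/(1+\delta)$ on $[0,\delta]$. Since $v_t$ decreases with $t$,
$$\max_{X'}v_m\le(1+\delta)\big(\tau_k(n)+\eta nL/m\big)\le(1+\delta)^2h^2 .$$

The ridge estimate $\mu(x)=\langle\Phi(x),G_m^{-1}\sum_ty_t\Phi(x_t)\rangle$ satisfies, on $X'$,
$$f(x)=\mu(x)+\langle f,\Psi(x)\rangle+\zeta(x),\qquad\Psi(x)=\eta G_m^{-1}\Phi(x),\qquad\|\Psi(x)\|\le(1+\delta)h.\tag{14}$$
The sample locations do not depend on these observations. Hence $\zeta(x)$ is a centered Gaussian variable with variance at most $\sigma^2v_m(x)/\eta\le\delta^2h^2/(8L)$. It satisfies $|\zeta(x)|\le\delta h$ except with probability $2e^{-4L}$, and then $|f(x)-\mu(x)|\le2h$.

**Elimination:** Starting with $X'=X$, apply this procedure with $h=2^J\epsilon,\dots,2\epsilon,\epsilon$, where $2^J\epsilon\in(\frac12,1]$. After each phase, discard the points with $\mu(x)<\max_{X'}\mu-4h$.

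Suppose that all the noise bounds hold. Then $x^*$ survives, and every point sampled in phase $h$ has gap at most $16h$. Summing geometric series, the phases take $O(\eta nL/(\delta\epsilon^2))$ rounds and incur regret $O(\eta nL/(\delta\epsilon))$. For large $c$, these are at most $\delta T$ and $\delta\epsilon T$.

**Correcting the estimate:** Committing to the maximizer of $\mu$ would pay the estimation error twice, once at $x^*$ and once at the chosen point. We remove the second error. Keep $\mu,\Psi$ from the last phase, set $\theta=0$, and repeat the following.

1. Let $x$ maximize $\mu+\langle\theta,\Psi\rangle$ over the surviving points.
2. Average $\lceil8\sigma^2L/(\delta\epsilon)^2\rceil$ new samples at $x$ to obtain $\bar y$.
3. If $\bar y\ge\mu(x)+\langle\theta,\Psi(x)\rangle-6\delta\epsilon$, play $x$ in all remaining rounds. Otherwise, replace $\theta$ by $\theta-(\delta/\epsilon)\Psi(x)$.

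Each average satisfies $|\bar y-f(x)|\le\delta\epsilon$ except with probability $2e^{-4L}$. Suppose that these bounds also hold.

At an update, (14) gives $\langle\theta-f,\Psi(x)\rangle\ge4\delta\epsilon$. Since $\|\Psi(x)\|\le2\epsilon$, the update lowers $\|\theta-f\|^2$ by at least $8\delta^2-4\delta^2$. Thus $\|\theta-f\|\le1$ throughout, and there are at most $1/(4\delta^2)$ updates. For large $c$, this stage also takes at most $\delta T$ rounds and incurs regret at most $\delta\epsilon T$.

When the algorithm commits to $x$,
$$f(x^*)\le\mu(x^*)+\langle\theta,\Psi(x^*)\rangle+(1+2\delta)\epsilon\le\mu(x)+\langle\theta,\Psi(x)\rangle+(1+2\delta)\epsilon\le f(x)+(1+9\delta)\epsilon .$$
The algorithm is stopped after $T$ rounds in any case, so at most $2T|X|$ noise bounds are used. One of them fails with probability at most $T^{-3}$, which adds at most $2T^{-2}\le\delta\epsilon T$ to the average regret. Summing the contributions proves part 2. $\blacksquare$

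### B. Completion of the Proof of Theorem 1

It suffices to treat small $\delta$ and obtain additive errors $O(\delta)$. Apply Lemma 2(4) with $\delta/2$, and sum over the coordinates:
$$|\mathcal C_a(s)-\mathcal C(s)|\le\tfrac\delta2\mathcal C(s)+K_0,\qquad a=1\pm\kappa/\log d.\tag{15}$$
Below, $K$ is taken large in terms of $\delta$, $B/\sigma$ and the law of $S$. Implied constants do not depend on $K$.

**Lower bound:** Define $s$ by $\mathcal C(s)=(1+\delta)\log T+K\log d$, and let $n=\lceil\delta^{-2}(1+TB^2/\sigma^2)\rceil$. For $a=1+\kappa/\log d$, (15) gives $\mathcal C_a(s)\ge\log n+\frac K4\log d$. By Lemma 3,
$$\tau_s(n)\ge1-e^{-\kappa K/8}\ge1-\delta .$$
Now apply (12) and Theorem 4(1) with $\epsilon^2=(1-\delta)B^2\,\mathbb P[S\ge s]$. If this probability is zero, there is nothing to prove.

**Upper bound:** Choose constants $s_0<\bar s$ with $\mathbb P[S\le s_0]\le\delta^2$ and $\mathbb P[S>\bar s]\le\delta^2$. Put $H=(1-\delta)\log T-K\log d$. If $H\le\mathcal C(s_0)$, the claim follows from $R_T^*\le BT$.

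Otherwise, define $s$ by $\mathcal C(s)=H$, and let $m=\lceil T^{1-\delta/2}d^{-K/2}\rceil$. The quantity being rounded is at least one, because $H>0$. For $a=1-\kappa/\log d$, (15) gives $\mathcal C_a(s)\le\log m-\frac K4\log d$. Hence $\tau_s(m)\le\delta^2$ by Lemma 3.

Apply (13) with $s_J=\min(s,\bar s)$ and $J=O(d)$. Since $\tau_{s_j}\le\tau_s$, we obtain
$$\tau_k(n)\le\mathbb P[S\ge s]+4\delta^2,\qquad n=1+Jm=O(T^{1-\delta/2}d^{1-K/2}).$$
Let $\epsilon^2/B^2$ be the smaller of this bound and one. Then $\epsilon\ge\delta B$.

A grid with spacing a small constant times $l_i/\sqrt d$ in coordinate $i$ is a $\delta^2$-net. Lemma 2(2) gives $\log(1/l_i)\le C(s_0/l_i^2)+O(1)$, so
$$\log\mathcal N(\delta^2)\le O(d\log d)+\mathcal C(s_0)\le O(d\log d)+\log T .$$
Thus $nL^2/T=O(T^{-\delta/2}d^{1-K/2}(d\log d+\log T)^2)$. This is as small as we wish for large $K$, uniformly in $d\ge2$ and $T$. Theorem 4(2) completes the proof. $\blacksquare$

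### C. Completion of the Proof of Theorem 2

Since $\mathbb P[S\ge s]\sim(\nu/s)^\nu/\Gamma(\nu+1)$ as $s\to\infty$, (2) gives
$$F(\beta)\sim c_{\nu,l}^2\,e^{-2\nu\beta}\qquad(\beta\to\infty).\tag{16}$$
The second claim therefore follows from the first.

The function $F$ is positive and continuous, and equals one on $(-\infty,0]$. With (16), this shows that $F(\beta\pm\gamma)/F(\beta)\to1$ as $\gamma\to0$, uniformly in $\beta\ge0$. Put $\beta=(\log T)/(d+2\nu)$, so that
$$TF(\beta)=\Theta(e^{\beta d}).\tag{17}$$
Fix small $\gamma,\delta>0$. We let them tend to zero after $d\to\infty$.

**Lower bound:** Let $n=\lceil\delta^{-2}(1+TB^2F(\beta)/\sigma^2)\rceil$, so that $\log n=\beta d+O(1)$. Define $s$ by $C(s/l^2)=\beta+2\gamma$. By Lemma 2(3), there is a fixed $a>1$ with $C_a\ge C-\gamma$ everywhere. Lemma 3 gives $\tau_s(n)\to1$, and (12) gives
$$\tau_k(n)\ge(1-\delta)F(\beta+2\gamma)$$
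for large $d$. Apply Theorem 4(1) with $\epsilon^2/B^2$ equal to the right side.

**Upper bound:** If $\beta\le4\gamma$, use $R_T^*\le BT$. Otherwise, fix $a<1$ with $C_a\le C+\gamma$ everywhere, and put $b=(1-a)/a$. In (13), take
$$m=\lceil e^{d(\beta-\gamma)}\rceil,\qquad s_0=F(\beta)/d^2,\qquad C(s_J/l^2)=\beta-3\gamma .$$
We may take $J=O(d(\beta+\log d))=e^{o(d)}$. The first term of (13) is $o(F(\beta))$, and the last is $F(\beta-3\gamma)$.

Write $\beta_j=C(s_j/l^2)$. By (2) and (16), $\mathbb P[S>s_{j-1}]=O(e^{-2\nu\beta_j})$. By Lemma 3, the $j$-th term of the sum in (13) is therefore
$$O\big(e^{-2\nu\beta_j}\,e^{-bd(\beta-2\gamma-\beta_j)}\big).$$
Once $bd>2\nu$, this expression increases with $\beta_j$, so it is $O(F(\beta)e^{-b\gamma d})$. The whole sum is thus $o(F(\beta))$. We conclude that
$$\tau_k(n)\le(1+\delta)F(\beta-3\gamma),\qquad n=1+Jm=e^{d(\beta-\gamma)+o(d)} .$$

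Let $\epsilon^2/B^2$ be the smaller of this bound and one. The Matérn kernel is Hölder continuous in the Euclidean distance, with constants independent of $d$. Hence $L=O(d(\beta+\log d))=e^{o(d)}$. By (17), $T\epsilon^2=\Omega(e^{\beta d})$, so Theorem 4(2) applies for large $d$. $\blacksquare$

### D. Completion of the Proof of Theorem 3

Write $C_a=C_a(l^{-2})$ and $C=C_1$. The following lemma is proved in the appendix.

**Lemma 5.** If $\log n=dC+u\sqrt{dV}+o(\sqrt d)$, then $\tau_k(n)\to Q(u)$.

In the setting of part 1, $L=O(d\log d)$. Part 1 then follows from Theorem 4, with $n=Td$ for the lower bound and $n=\lceil T/d^3\rceil$ for the upper bound. For part 2, write $E=E(\beta)$ and fix a small $\gamma>0$.

**Upper bound:** If $E=0$, use $R_T^*\le BT$. Otherwise, take any $a$ with $E_a:=(1-a)(\beta-C_a)>0$, and put $b=(1-a)/a$. For $n=\lceil e^{d(\beta-E_a-\gamma)}\rceil$, Lemma 3 gives
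$$\tau_k(n)\le e^{-d(E_a-b\gamma)}=:\epsilon^2/B^2 .$$
Here $n/\epsilon^2\le Te^{-\gamma d+o(d)}$ and $L=O(d^2)$, so Theorem 4(2) applies. Let $\gamma\to0$ and optimize over $a$.

**Lower bound:** For one-dimensional designs $P$, the function $(1-a)\beta-\log\sum_j\lambda_j(P)^a$ is continuous, concave in $a\in(0,1]$ and convex in $P$. By Sion's minimax theorem, there is a design whose eigenvalues satisfy
$$\inf_{0<a\le1}\Big[\log\sum_j\lambda_j^a-(1-a)\beta\Big]=-E.\tag{18}$$
Let $\Lambda$ range over the eigenvalues of its $d$-fold product, and set $M=\sum_\Lambda\min(\Lambda,e^{-\beta d})$.

Let $\pi$ be a distribution on the indices of the first $m$ nonzero $\lambda_j$, with Shannon entropy $H(\pi)$. Counting index sequences whose empirical distribution is closest to $\pi$ yields $e^{dH(\pi)+o(d)}$ eigenvalues equal to $\exp(d\sum_j\pi_j\log\lambda_j+o(d))$. Hence
$$\liminf_{d\to\infty}\frac{\log M}d\ge\max_\pi\min_{0\le a\le1}\Big[H(\pi)+a\sum_j\pi_j\log\lambda_j-(1-a)\beta\Big]=\min_{0\le a\le1}\Big[\log\sum_{j\le m}\lambda_j^a-(1-a)\beta\Big],$$
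where we exchanged the maximum and the minimum. The last bracket is continuous on the compact interval $[0,1]$ and increases with $m$. Its minimum therefore increases to the value in (18), and $M\ge e^{-dE-o(d)}$.

Note that $\beta-E\ge\min(\beta,C)>0$. Take $n=\lceil e^{d(\beta-E-\gamma)}\rceil$. Then
$$\tau_k(n)\ge M-ne^{-\beta d}\ge e^{-dE-o(d)} .$$
Theorem 4(1) applies with $\delta=\frac14$ and $\epsilon^2=B^2e^{-d(E+2\gamma)}$. Let $\gamma\to0$. $\blacksquare$

### E. Noiseless Observations

We now prove Theorem 5. Put $\gamma=\epsilon/(11B)$ and $m=d/(4l^2)$. Use the coordinates $w=(x-\frac12\mathbf 1)/l$, so that $\|w\|^2\le m$ on $D$. Every $f\in\mathcal F_k(B)$ has the form
$$f(x)=e^{-\|w\|^2/2}G(w),\qquad G(w)=\sum_\alpha c_\alpha\frac{w^\alpha}{\sqrt{\alpha!}},\qquad\sum_\alpha c_\alpha^2\le B^2,$$
where $G$ is entire on $\mathbb C^d$. Let $G_N$ consist of the terms of degree at most $N=\lceil m/\gamma^2\rceil$. By the Cauchy–Schwarz and Markov inequalities, replacing $G$ by $G_N$ changes $f$ by at most $B\,\mathbb P[{\rm Poisson}(m)>N]^{1/2}\le\gamma B$.

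**Evaluating at complex points:** For $z\in\mathbb C^d$, consider the function $(t_1,t_2)\mapsto G(t_1\operatorname{Re}z+t_2\operatorname{Im}z)$. Its Taylor polynomial of degree $N$, evaluated at $(1,i)$, equals $G_N(z)$. Its values at small real arguments are given by exact samples of $f$.

Divided differences on an $(N+1)\times(N+1)$ grid converge to the Taylor coefficients as the grid shrinks to the origin. The convergence is uniform over $\mathcal F_k(B)$, since $|G(z)|\le Be^{\|z\|^2/2}$. Thus $(N+1)^2$ samples determine $G_N(z)$ to any prescribed accuracy.

**A Monte Carlo estimate:** Let $z$ be a standard complex Gaussian vector. The monomials $z^\alpha/\sqrt{\alpha!}$ are orthonormal [20], so $\mathbb E|G_N(z)|^2\le B^2$ and
$$e^{-\|w\|^2/2}G_N(w)=\mathbb E[G_N(z)q_w(z)],\qquad q_w(z)=\exp\Big(\sum_iw_i\bar z_i-\tfrac12\|w\|^2\Big).$$
The function $|q_w|^2$ is a probability density with respect to the law of $z$. Under that density, $\log|q_w|^2\sim N(\|w\|^2,2\|w\|^2)$.

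Set $\log M=m+\sqrt{8m\log(1/\gamma)}$; we may assume $\gamma<1$. The Gaussian tail bound gives $\mathbb E[|q_w|^2\mathbf 1\{|q_w|^2>M\}]\le\gamma^2$. Consequently, the estimator
$$\operatorname{Re}\big(G_N(z)q_w(z)\big)\,\mathbf 1\{|q_w(z)|^2\le M\}$$
has bias at most $\gamma B$ and variance at most $MB^2$.

The same draws of $z$ serve for every $w$. With $O(M\gamma^{-2}\log(\mathcal N(\gamma)/\gamma))$ draws, medians of means have statistical error at most $\gamma B$ at all points of a $\gamma$-net, with probability at least $1-\gamma$. Evaluate each $G_N(z)$ to within $\gamma B/\sqrt M$. The total estimation error on the net is then at most $4\gamma B$.

Reporting the net point with the largest estimate gives average regret at most $(8+1+2)\gamma B=\epsilon$. Since $N=O(d)$ and $\log\mathcal N(\gamma)=O(d\log d)$, the number of samples is as claimed. $\blacksquare$

Randomization is essential here. Run a deterministic algorithm on the zero function, and let $U$ be the span of the features of its $T$ queries and its output. By (5), some $f\in\mathcal F_k(B)$ orthogonal to $U$ has maximum at least $B\sqrt{\tau_k(T+1)}$. The algorithm observes only zeros on this $f$, and reports a zero of it. The lower bound of Theorem 1 therefore holds for deterministic algorithms even without noise.

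## VI. Conclusion

We have determined the minimax regret of noisy RKHS bandit optimization on the cube in high dimension. The exponent of the curse of dimensionality is a one-dimensional capacity. For the Matérn kernel we obtained the leading constant of the regret, and for the SE kernel we obtained the transition profile and the exponent at every exponential horizon.

Some questions remain open. When $l$ is of order $\sqrt d$, the term $K\log d$ in Theorem 1 leaves the degree of the polynomial budget undetermined. Theorem 5 is only an upper bound, and it relies on exact values at very close points. We do not know the optimal noiseless exponent, or how the exponent varies when $\sigma$ is exponentially small.

## Appendix: Proof of Lemma 5

For a one-dimensional design $P$, let $H(P)$ and $V(P)$ be the mean and variance of $\log(1/\lambda_j)$ under the weights $\lambda_j$. By (8), both are continuous in $P$, and the third moment is bounded uniformly.

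Strict concavity of the entropy shows that all maximizers of $H$ have the same operator $\Sigma_P$. Thus $V$ is well defined, and by compactness $H(P)\to C$ implies $V(P)\to V$. The optimal operator has infinite rank. Otherwise, adding mass $w$ at a point whose feature lies outside its range would increase the entropy by order $w\log(1/w)$. Its nonzero eigenvalues are therefore not all equal, and $V>0$.

**Lower bound:** Draw an eigenvalue $\Lambda$ of the $d$-fold optimal design with probability $\Lambda$. Then $\log(1/\Lambda)$ is a sum of $d$ i.i.d. variables with mean $C$ and variance $V$. The $n$ largest eigenvalues have total mass at most $\mathbb P[\Lambda\ge1/(nd)]+1/d$. The central limit theorem gives $\tau_k(n)\ge Q(u)-o(1)$.

**A common subspace:** Let $m=\lceil\log d\rceil$, and let $\psi(y)\in\mathbb R^m$ be the normalized vector of the first $m$ coordinates of $\phi(y)$. The Poisson tail bound in (8) gives $\|\psi(y)-\phi(y)\|=o(d^{-5})$. Replacing $\phi$ by $\psi$ therefore changes the $d$-fold feature vectors by $o(1)$. By (8), it changes the first three moments of $\log(1/\lambda_j)$ by $O(d^{-2})$, uniformly over designs. Write $\rho_P=\int\psi\psi^{\mathsf T}dP$.

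Take a $d^{-2}$-net, in operator norm, of the positive semidefinite $m\times m$ matrices with trace one, and add $2d^{-2}I$ to each member. This gives a family of $\exp(O(\log^3d))$ matrices $A$. For every $P$, one of them satisfies
$$\rho_P+d^{-2}I\preceq A\preceq\rho_P+3d^{-2}I.\tag{19}$$

Let $U$ be the span, over all $A$ in the family, of the eigenvectors of $A^{\otimes d}$ with eigenvalue at least $e^{-h}$. For large $d$, each $A$ contributes dimension at most $(\operatorname{tr}A)^de^h\le2e^h$. Hence $\dim U\le n$ for some $h=\log n-O(\log^3d)$.

**Distance to the subspace:** Take any sequence of points $x\in[0,1]^d$, indexed by $d$. Let $P$ be the empirical distribution of the coordinates of $x$, and choose $A$ as in (19). Let $Y_1,\dots,Y_d$ be independent, with $Y_i$ distributed according to the spectral measure of $-\log A$ at the vector $\psi(x_i)$. Then
$$\operatorname{dist}\Big(\bigotimes_i\psi(x_i),U\Big)^2\le\mathbb P\Big[\sum_iY_i>h\Big],\qquad|Y_i|\le2\log d .\tag{20}$$
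By (19), replacing $\rho_P$ by $A$ in $\operatorname{tr}\rho_P(\log A)^j$ or $\operatorname{tr}\rho_P|\log A|^j$, for $j\le3$, has an effect of $o(1)$, and the eigenvalues of $A$ are within $3d^{-2}$ of those of $\rho_P$. So, for a uniformly random index $i$, the variable $Y_i$ has mean $H(P)+o(1)$, variance $V(P)+o(1)$ and bounded third absolute moment.

Along any subsequence on which $H(P)$ stays bounded away from $C$, Chebyshev's inequality shows that the probability in (20) tends to zero. We may thus assume that $H(P)\to C$.

Put $w(y)=\langle\psi(y),(-\log A)\psi(y)\rangle$, so that $\mathbb EY_i=w(x_i)$. For any design $P'\ll P$, operator monotonicity of the logarithm and data processing for matrix relative entropy give
$$\int w\,dP'\le-\operatorname{tr}\rho_{P'}\log\rho_{P'}+D(\rho_{P'}\|\rho_P)\le C+O(d^{-2})+D(P'\|P).\tag{21}$$
Taking $P'=P$ gives $\sum_i\mathbb EY_i\le dC+o(1)$.

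Next, put $\bar w=\int w\,dP$, and let $g$ be $\operatorname{sign}(w-\bar w)$ minus its $P$-mean. For small $\gamma>0$, take $dP'=(1+\gamma g)\,dP$, which satisfies $D(P'\|P)\le\gamma^2$. Since $\bar w\to C$, (21) yields
$$\gamma\int|w-\bar w|\,dP\le\gamma^2+o(1).$$
As $\gamma$ is arbitrary and the third moments are bounded, $\operatorname{Var}_P(w)\to0$. The law of total variance now gives $\sum_i\operatorname{Var}Y_i=d(V+o(1))$.

Since $|Y_i|=o(\sqrt d)$, Lindeberg's theorem bounds the probability in (20) by $Q(u)+o(1)$. The sequence $x$ was arbitrary, so (5) gives $\tau_k(n)\le Q(u)+o(1)$. $\blacksquare$
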